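# Policy-based Primal-Dual Methods for Concave CMDP: Minimax Rates without Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns constrained Markov decision processes whose objective and constraint are concave in the occupancy measure. For Lipschitz and smooth utilities, Ying et al. gave a primal-dual policy gradient method that is $\epsilon$-accurate, on average over its iterates, after $\widetilde{\mathcal O}(\epsilon^{-4})$ samples. We determine the optimal rate for all bounded concave utilities. Let $\omega$ be their modulus of continuity, and let $d_0\ge0$ be a lower bound on the state occupancies. We give a policy-based method whose $t$-th trajectory is drawn from a policy with optimality gap and constraint violation $\widetilde{\mathcal O}(\mathcal R(t))$, where
$$\mathcal R(t)=\max_{\max\{d_0,1/t\}\le p\le1}\frac{\omega(p)}{\sqrt{tp}},$$
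and we prove a matching lower bound. In particular, when $d_0>0$, every bounded concave problem is solved with $\widetilde{\mathcal O}(\epsilon^{-2})$ samples, even if it is discontinuous. When $d_0=0$, the sample complexity for $\alpha$-Hölder utilities is $\widetilde\Theta(\epsilon^{-\max\{2,1/\alpha\}})$. If the method starts from a Slater policy, then with high probability every policy it executes is feasible.

## 1. Introduction

Many goals in reinforcement learning (RL) are concave functions of the state-action occupancy measure. Exploration, imitation and fairness across several rewards are examples. Adding safety requirements of the same form gives the concave constrained Markov decision process (concave CMDP).

Ying, Guo, Lee, Ding, Lavaei and Shen [1] analyzed direct policy search for this problem under a general soft-max parameterization. Their main theorem bounds the time-averaged optimality gap and constraint violation by $\widetilde{\mathcal O}(T^{-1/4})$ after $T$ trajectories. It requires Lipschitz and smooth utilities, which excludes the entropy, the KL divergence and the Euclidean distance used in their own examples. It also requires a uniformly Lipschitz local inverse of the occupancy map. We show in Appendix A that this second requirement, as stated, cannot be met.

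| Reference | Utilities | Samples | Guarantee |
|---|---|---|---|
| Ying et al. [1] | Lipschitz and smooth | $\widetilde{\mathcal O}(\epsilon^{-4})$ | time average |
| Wolf et al. [2] | entropy, smooth constraint | $\widetilde{\mathcal O}(\epsilon^{-6})$ | last iterate |
| This paper, $d_0>0$ | bounded | $\widetilde\Theta(\epsilon^{-2})$ | each executed policy |
| This paper, $d_0=0$ | $\alpha$-Hölder, $\alpha\ge1/2$ | $\widetilde\Theta(\epsilon^{-2})$ | each executed policy |
| This paper, $d_0=0$ | $\alpha$-Hölder, $\alpha<1/2$ | $\widetilde\Theta(\epsilon^{-1/\alpha})$ | each executed policy |

*Table 1. Policy-based methods for concave CMDPs. Only the dependence on $\epsilon$ is shown.*

Dropping these requirements raises three difficulties. First, the gradient of the utility may be unbounded. An $\ell_1$ error of $T^{-1/2}$ in the occupancy measure then gives only the sample complexity $\epsilon^{-2/\alpha}$ for an $\alpha$-Hölder utility. Second, a policy with a tiny gradient may be far from optimal, because it rarely reaches the states that matter. Third, the data needed to find those states should come from policies that are themselves feasible and nearly optimal.

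Our contributions are listed below and compared with earlier work in Table 1.

- We propose the Barrier Primal-Dual Policy Gradient method (B-PDPG). It attains the rate $\widetilde{\mathcal O}(\mathcal R(t))$ at every time $t$, for any bounded concave utilities (Theorem 4.6). Our condition on the parameterization is satisfied by the standard soft-max policy.
- We show that, for every modulus $\omega$, this rate is optimal in the number of trajectories up to logarithmic factors (Theorem 6.1).
- We show that a strictly feasible initial policy yields zero violation in every episode (Theorem 5.1).

Our upper bound has polynomial factors in the numbers of states and actions, which we have not optimized. Each policy update solves a strongly concave subproblem that uses no new samples, and we assume it is solved exactly.

### 1.1. Related work

**RL with General Utilities.** Global convergence of policy gradient methods through hidden concavity was established in [3], and variance reduction was added in [4, 5]. Without constraints, $\widetilde{\mathcal O}(\epsilon^{-2})$ bounds up to approximation error are known for smooth scalarizations of several returns [6]. They are also known for Lipschitz, smooth and separable utilities with linear function approximation [7]. The entropy has been treated by dedicated arguments [8, 9]. We know of no earlier minimax rate for a general modulus of continuity, with or without constraints.

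**CMDP.** For Lipschitz concave CMDPs, the order $\epsilon^{-2}$ is attained by methods that estimate the model or work directly with occupancy measures [10, 11]. In policy space, the closest results are [1, 2] and the deterministic theory of Fatkhullin, He, Lan and Wolf [12]. The latter obtains last-iterate complexities $\widetilde{\mathcal O}(\epsilon^{-1})$ for smooth problems and $\widetilde{\mathcal O}(\epsilon^{-3})$ for Lipschitz weakly convex ones, assuming a Lipschitz inverse. Feasibility during learning has been obtained for linear CMDPs in [13, 14].

**Techniques.** We borrow several tools:

- the policy log-barrier and its stationarity argument [15];
- the log-barrier on occupancies used in reward-free exploration [16];
- the split into well-visited and rarely visited states [17];
- local optimization of an importance-weighted surrogate [18];
- the prox-linear step [19].

The new ingredient is a bound on the supergradients of any bounded concave utility in terms of $\omega$ (Lemma 3.1). We use it to control the optimization, exploration and sampling errors together.

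### 1.2. Notations

We write $\Delta(X)$ for the probability simplex over $X$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathrm{TV}(\lambda,\lambda')=\frac12\|\lambda-\lambda'\|_1$. Let $[x]_+=\max\{x,0\}$. Inequalities between vectors are entrywise, and $\partial$ denotes the superdifferential of a concave function. For a vector $y$ indexed by states and a policy $\pi$, the vector $y\odot\pi$ has entries $y_s\pi(a|s)$. A tilde on $\mathcal O$ or $\Theta$ hides logarithmic factors.

### 1.3. Organizations

Section 2 states the problem and Section 3 describes the algorithm. Section 4 gives its convergence rates. Sections 5 and 6 treat zero violation and the lower bound, and Section 7 concludes. The proofs are in the appendices.

## 2. Problem Formulation

**Concave CMDP.** Consider an MDP with state space $\mathcal S$, action space $\mathcal A$, discount factor $\gamma\in[0,1)$, initial distribution $\rho$ and unknown transitions. Put $S=|\mathcal S|$, $A=|\mathcal A|\ge2$ and $N=SA$. The learner observes only trajectories that start from $\rho$. A stationary policy $\pi$ has the normalized occupancy measures
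$$d^\pi(s)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P(s_h=s\mid\pi),\qquad\lambda^\pi=d^\pi\odot\pi .$$
The set $\Lambda$ of all $\lambda^\pi$ is convex. Moreover, $\lambda\in\Lambda$ is the occupancy measure of any policy $\pi$ that satisfies $\lambda(s,a)=\pi(a|s)\sum_{a'}\lambda(s,a')$ [20]. The problem is
$$f^\star:=\sup\{f(\lambda):\lambda\in\Lambda,\ g(\lambda)\ge0\}.$$

A *modulus* is a nondecreasing concave function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. It may be discontinuous at $0$. By concavity,
$$\omega(p)\ge p\ \text{ on }[0,1],\qquad\omega(p)/p\ \text{ is nonincreasing},\qquad\omega(cp)\le\max\{1,c\}\,\omega(p).\tag{2.1}$$

**Assumption 1 (Utility functions).** The known functions $f,g:\Delta(\mathcal S\times\mathcal A)\to\mathbb R$ are concave, and $0\le f\le1$. For a known modulus $\omega$, both $|f(\lambda)-f(\lambda')|$ and $|g(\lambda)-g(\lambda')|$ are at most $\omega(\mathrm{TV}(\lambda,\lambda'))$.

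After rescaling, and shifting $f$, every pair of bounded concave functions satisfies this assumption with $\omega(p)=\mathbf 1\{p>0\}$.

Let $d_0\ge0$ be a known number with $d^\pi(s)\ge d_0$ for all $\pi$ and $s$. The choices $d_0=0$ and $d_0=(1-\gamma)\min_s\rho(s)$ are always valid. For real $m\ge1$, define
$$\mathcal R(m):=\max_{\max\{d_0,1/m\}\le p\le1}\frac{\omega(p)}{\sqrt{mp}}.\tag{2.2}$$

**Lemma 2.1.** *The function $\mathcal R(m)$ is nonincreasing, $\sqrt m\,\mathcal R(m)$ is nondecreasing, and $\mathcal R(1)=1$.*

**Example 1 (Exploratory initial distribution).** If $d_0>0$, then $\mathcal R(m)\le(md_0)^{-1/2}$ for every modulus.

**Example 2 (Safe exploration and apprenticeship learning).** If $\omega(p)\le cp^\alpha$, then $\mathcal R(m)\le c\,m^{-\min\{\alpha,1/2\}}$. The exponent $\alpha=1/2$ covers the entropy, the KL divergence to a fully supported expert, the squared Hellinger distance and norm distances to convex sets.

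**Example 3 (Power utilities).** For $0<\alpha<1$, the Tsallis objective $\sum_sd^\pi(s)^\alpha$ is $\alpha$-Hölder. So is the fairness objective $\sum_j\langle r_j,\lambda\rangle^\alpha$ with rewards $r_j\ge0$.

**Policy Parameterization.** As in [1], let $\pi_\theta(a|s)\propto\exp\psi(\theta;s,a)$ with $\theta\in\mathbb R^K$. We write $d(\theta)$ and $\lambda(\theta)$ for the occupancy measures of $\pi_\theta$.

**Assumption 2 (Parameterization).** The function $\psi$ is twice continuously differentiable. There are constants $G,L\ge1$ such that the following hold for every $\theta$.

- **(I)** $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le G^2$ for all $(s,a)$.
- **(II)** Let $u\in\mathbb R^N$ satisfy $\sum_a\pi_\theta(a|s)u(s,a)=0$ for all $s$. Then some $v$ with $\|v\|\le L\|u\|_1$ satisfies $\langle\nabla\log\pi_\theta(a|s),v\rangle=u(s,a)$ for all $(s,a)$.

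Part (I) follows from the derivative bounds on $\psi$ assumed in [1]. Part (II) replaces their over-parameterization condition. It holds whenever the $N\times K$ Jacobian of $\psi$ has $N$ singular values of size at least $1/L$. The standard soft-max policy satisfies Assumption 2 with $G=\sqrt2$ and $L=1$ in every MDP.

### 2.1. Lagrangian Duality

**Assumption 3 (Slater's condition).** For a known $\xi\in(0,1]$, some $\widetilde\lambda\in\Lambda$ satisfies $g(\widetilde\lambda)\ge\xi$.

Put $W=9/\xi$. For $\varepsilon\in(0,1]$, we tighten the constraint by $\xi\varepsilon$ and minimize the Lagrangian over a bounded multiplier:
$$F_\varepsilon(\lambda):=\min_{0\le\mu\le8/\xi}\big\{f(\lambda)+\mu(g(\lambda)-\xi\varepsilon)\big\}=f(\lambda)-8\,[\varepsilon-g(\lambda)/\xi]_+ .\tag{2.3}$$
Note that $F_\varepsilon\le f$, and that $F_\varepsilon$ does not decrease when $\varepsilon$ decreases.

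**Lemma 2.2.** *Under Assumptions 1 and 3, the following hold.*

- **(I)** *$F_\varepsilon+8/\xi$ is concave, takes values in $[0,W]$, and has increments bounded by $W\omega(\mathrm{TV})$.*
- **(II)** *$f^\star-\varepsilon\le\sup_\Lambda F_\varepsilon\le f^\star$.*
- **(III)** *If $\lambda\in\Lambda$ and $F_\varepsilon(\lambda)>f^\star-8\varepsilon$, then $g(\lambda)\ge0$.*

## 3. Safe Policy Search Beyond Lipschitz Utilities

An estimated occupancy measure need not have mass one. We therefore extend the utility to $\mathbb R^N_+$ by
$$\Phi(z):=\|z\|_1\big[F_\varepsilon(z/\|z\|_1)+8/\xi\big],\qquad\Phi(0):=0 .$$
Given a shift $\delta\ge0$ and a barrier weight $\tau>0$, put $y_s(\theta)=d_s(\theta)+\delta$ and $z(\theta)=y(\theta)\odot\pi_\theta$. The algorithm ascends the potential
$$\Psi(\theta):=\Phi(z(\theta))+\tau B(\theta),\qquad B(\theta):=\sum_s\log y_s(\theta)+\frac1{8A}\sum_{s,a}\log\pi_\theta(a|s).\tag{3.1}$$

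### 3.1. Barrier Primal-Dual Policy Gradient Algorithm

Fix a budget of $T$ trajectories, a failure probability $\zeta\in(0,1)$ and an initial parameter $\theta_0$. Put $\pi_{\min}=\min_{s,a}\pi_{\theta_0}(a|s)$. The trajectory length $H$ is the least integer $H\ge1/(1-\gamma)$ with $2^{14}NLGT\,H\gamma^H\le1$, so $H=\widetilde{\mathcal O}(1/(1-\gamma))$. Set
$$\beta=GH,\quad\kappa=40W\beta^2,\quad\sigma=\frac1{2^{12}NL\beta},\quad\ell=2\log\frac{AT}{\pi_{\min}},\quad\iota=N\log\frac{300T}{\sigma}+\log\frac{2ST}{\zeta}.$$

The algorithm runs through *levels*, indexed by powers of two $m$. Level $m$ uses (3.1) with the shift $\delta_m=m^{-1}\mathbf 1\{1/m>d_0\}$ and the parameters
$$\tau_m=\frac{68W\mathcal R(m)}{1-\gamma},\qquad\varepsilon_m=4S\ell\tau_m,\qquad\eta_m=\frac{\tau_m}{32AL},\qquad n_m=m\Big\lceil\frac{192\,\iota}{\sigma^2}\Big\rceil .$$
We omit the subscript $m$ when the level is fixed.

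> **Algorithm 1 (B-PDPG).**
> 1. Set $\theta=\theta_0$. Let $m$ be the least power of two in $[1,T]$ with $\varepsilon_m\le1$. If there is none, execute $\pi_{\theta_0}$ throughout.
> 2. Begin an *epoch* with *anchor* $\bar\theta=\theta$. Sample $n_m$ trajectories of length $H$ from $\pi_{\bar\theta}$ and form (3.2). Stop if the budget runs out.
> 3. Compute $v$ from (3.3).
> 4. If $\kappa\|v\|\le\eta_m$, set $m\leftarrow2m$ and go to line 2.
> 5. Set $\theta\leftarrow\theta+v$. If $\|\theta-\bar\theta\|\ge1/(2\beta)$, go to line 2. Otherwise go to line 3.

Each epoch has three stages.

**Stage 1** (line 2). One batch estimates the state occupancies of all nearby policies by importance sampling:
$$\widehat d_s(\theta)=\frac{1-\gamma}{n}\sum_{i=1}^n\sum_{h<H}\gamma^h\,\mathbf 1\{s^i_h=s\}\prod_{j<h}\frac{\pi_\theta(a^i_j|s^i_j)}{\pi_{\bar\theta}(a^i_j|s^i_j)}.\tag{3.2}$$
Replacing $d$ by $\widehat d$ defines $\widehat y$, $\widehat z$, $\widehat B$ and $\widehat\Psi$. Let $\widehat J$ be the Jacobian of $\widehat z$.

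**Stage 2** (line 3). We linearize the occupancy measure and leave the utility intact:
$$v=\operatorname*{argmax}_{\|v\|\le1/(4\beta)}\Big\{\Phi\big(\widehat z(\theta)+\widehat J(\theta)v\big)+\tau\langle\nabla\widehat B(\theta),v\rangle-\frac\kappa2\|v\|^2\Big\}.\tag{3.3}$$
By (2.3), this is a saddle problem that is strongly concave in $v$ and linear in $\mu$. An interior solution satisfies
$$\kappa v=\widehat J^\top r+\tau\nabla\widehat B\quad\text{for some }r\in\partial\Phi(\widehat z+\widehat Jv).\tag{3.4}$$
Thus $v$ is a policy gradient step whose shadow reward $r$ is evaluated at the predicted next occupancy measure.

**Stage 3** (lines 4–5). A short step ends the level. Otherwise the batch is reused until the parameter has moved a distance $1/(2\beta)$. All iterates of an epoch lie in the ball $\|\theta-\bar\theta\|\le1/\beta$.

If some $\widehat y_s$ vanishes, or the number of subproblems exceeds the bound of Lemma 4.3, the algorithm keeps its current policy to the end. Neither happens on the event analyzed below.

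### 3.2. Exploiting the Concavity

Shadow rewards can be arbitrarily large. However, concavity allows them to be large only on sets of small occupancy.

**Lemma 3.1.** *Under Assumptions 1 and 3, $\Phi$ is concave, positively homogeneous and nondecreasing, and $0\le\Phi(z)\le W\|z\|_1$. Moreover:*

- **(I)** *If $0\le w\le z$ and $\|z\|_1\le4$, then $\Phi(z)-\Phi(w)\le8W\omega(\|z-w\|_1)$.*
- **(II)** *If $z>0$ and $r\in\partial\Phi(z)$, then $r\ge0$, $\langle r,z\rangle=\Phi(z)$, and $\langle r,w\rangle\ge\Phi(w)$ for all $w\ge0$.*
- **(III)** *If, in addition to the conditions of (II), $\|z\|_1\le4$ and $0\le w\le2z$, then $\langle r,w\rangle\le16W\omega(\|w\|_1)$.*

Part (III) explains the rate (2.2). A state of occupancy $p$ carries total shadow reward $\mathcal O(W\omega(p))$, and $m$ trajectories estimate that occupancy to relative accuracy $(mp)^{-1/2}$.

For $\omega(p)=p^\alpha$ with $\alpha<1$, part (III) bounds the occupancy of $\{r\ge x\}$ by $(16W/x)^{1/(1-\alpha)}$. The threshold $\alpha=1/2$ is therefore the finite-variance threshold familiar from heavy-tailed bandits [21].

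## 4. Convergence Analysis

Assumptions 1–3 are in force in Sections 4 and 5. We call $\widehat d$ an *accurate surrogate* for an epoch if it has two properties:

- each $\widehat d_s$ is a nonnegative combination of products of at most $H-1$ policy probabilities;
- for all $s$ and all $\|\theta-\bar\theta\|\le1/\beta$,
$$\max\Big\{|\widehat d_s(\theta)-d_s(\theta)|,\ \beta^{-1}\|\nabla\widehat d_s(\theta)-\nabla d_s(\theta)\|\Big\}\le\sigma\sqrt{y_s(\theta)/m}.\tag{4.1}$$

The first lemma shows that each update makes progress, although $\Phi$ is not smooth.

**Lemma 4.1.** *Suppose the surrogate is accurate and $\|\theta-\bar\theta\|\le1/\beta$. Then $|\widehat\Psi(\theta)-\Psi(\theta)|\le3\tau S\sigma$, and the solution of (3.3) satisfies*
$$\widehat\Psi(\theta+v)\ge\widehat\Psi(\theta)+\kappa\|v\|^2/4 .$$

The second shows that the test in line 4 certifies global near-optimality, even when $d_0=0$.

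**Lemma 4.2.** *Suppose the surrogate is accurate and the test in line 4 succeeds at $\theta$. Then*
$$F_\varepsilon(\lambda(\theta))\ge f^\star-2\varepsilon,\qquad\min_{s,a}\pi_\theta(a|s)\ge(Am)^{-2}.$$

Together they control a whole level.

**Lemma 4.3.** *Suppose all surrogates used are accurate, and put $E=2^{13}NL\beta\ell$. Let $c=W$ for the first level and $c=1$ for later levels. Then each level $m\le T$ has at most $cE+1$ epochs and at most $36c\kappa\varepsilon_m/\eta_m^2+1$ subproblems. Each of its anchors satisfies*
$$F_{\varepsilon_m}(\lambda(\bar\theta))\ge f^\star-4c\,\varepsilon_m .$$

### 4.1. Exact setting

In the exact setting, we replace $\widehat d$ by the truncated occupancy $d^H_s(\theta)=(1-\gamma)\sum_{h<H}\gamma^h\mathbb P(s_h=s\mid\pi_\theta)$. No trajectories are drawn, and $T$ only bounds the level index.

**Theorem 4.4 (Exact setting).** *Suppose that $d_0>0$, or that $\omega(p)=\mathcal O(p^\alpha)$ for some $\alpha>0$. For each $\epsilon\in(0,1)$, there is a choice $T=\mathrm{poly}(1/\epsilon)$ for which Algorithm 1 reaches a parameter with $f(\lambda(\theta))\ge f^\star-\epsilon$ and $g(\lambda(\theta))\ge0$ within $\widetilde{\mathcal O}(\epsilon^{-1})$ subproblems.*

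This is the order obtained in [12] for smooth problems. The two counts are not directly comparable, because (3.3) uses the full Jacobian of the occupancy map.

### 4.2. Sample-based setting

**Lemma 4.5.** *At a level $m\le T$, conditionally on the past, (3.2) is an accurate surrogate with probability at least $1-\zeta/T$.*

Let $\theta_t$ be the parameter that generates the $t$-th trajectory. Define
$$\Gamma=2(WE+1)\Big\lceil\frac{192\,\iota}{\sigma^2}\Big\rceil,\qquad C=\frac{1088\,SW\ell\sqrt\Gamma}{1-\gamma}=\widetilde{\mathcal O}\Big(\frac{S^3A^2(LG/\xi)^{3/2}}{(1-\gamma)^{5/2}}\Big).$$
The constant $C$ depends on neither $\omega$ nor $d_0$.

**Theorem 4.6 (Sample-based setting).** *Let Assumptions 1–3 hold and let $\theta_0$ be arbitrary. With probability at least $1-\zeta$, simultaneously for all $1\le t\le T$,*
$$f^\star-f(\lambda(\theta_t))\le C\,\mathcal R(t),\qquad[-g(\lambda(\theta_t))]_+\le C\,\mathcal R(t),$$
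*and $g(\lambda(\theta_t))\ge0$ whenever $C\mathcal R(t)<1$. On the same event,*
$$\frac1T\sum_{t=1}^T[f^\star-f(\lambda(\theta_t))]_+\le2C\mathcal R(T),\qquad\frac1T\sum_{t=1}^T[-g(\lambda(\theta_t))]_+\le2C\mathcal R(T).$$

For the utilities allowed in [1], this improves the rate from $T^{-1/4}$ to $T^{-1/2}$, up to logarithms, and errors of opposite sign no longer cancel. Taking $\zeta=1/(2T)$ gives the same order in expectation.

By Examples 1–3, the single policy $\pi_{\theta_T}$ is feasible and $\epsilon$-optimal after

- $\widetilde{\mathcal O}(d_0^{-1}\epsilon^{-2})$ samples for arbitrary bounded concave utilities, if $d_0>0$;
- $\widetilde{\mathcal O}(\epsilon^{-\max\{2,1/\alpha\}})$ samples for $\alpha$-Hölder utilities, in any MDP.

**Remark 4.7 (Multiple constraints).** Suppose $g_1,\dots,g_k$ satisfy Assumption 1 and share a Slater point with margin $\xi$. Then $g=\min_jg_j$ satisfies Assumptions 1 and 3. All the upper bounds therefore hold with no dependence on $k$.

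## 5. Zero Constraint Violation

In Theorem 4.6, only policies of the first level can be infeasible. A safe initialization removes this exception without any change to the algorithm.

**Theorem 5.1.** *Suppose in addition that $g(\lambda(\theta_0))\ge\xi$. On the event of Theorem 4.6, $g(\lambda(\theta_t))\ge0$ for every $1\le t\le T$.*

The tightening in (2.3) is the pessimism device used in [1], where it makes the time-averaged violation vanish. Here it protects every episode, because the potential increases from one anchor to the next within a level.

## 6. Lower Bound

**Theorem 6.1.** *Fix a modulus $\omega$, a number $d_0\in[0,1/4]$ and $T\ge1$. There are two MDPs with $S=3$, $A=2$, $\gamma=1/2$ and $d^\pi\ge d_0$ for all $\pi$, and one pair $(f,g)$ satisfying Assumptions 1 and 3 with $\xi=1$, with the following property. For any algorithm that observes $T$ trajectories and returns a policy $\widehat\pi$, one of the two MDPs gives*
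$$\mathbb E\big[f^\star-f(\lambda^{\widehat\pi})\big]\ge\mathcal R(T)/128 .$$

The bound also applies to the time-averaged gap, since an algorithm may return a uniformly chosen executed policy. On these instances, the standard soft-max policy with $\theta_0=0$ makes $C$ polylogarithmic. Theorem 4.6 is therefore tight up to logarithmic factors in its dependence on $T$, $\omega$ and $d_0$.

When $\omega(p)=\mathbf 1\{p>0\}$ and $d_0=0$, we have $\mathcal R\equiv1$. Uniform learning thus needs either continuity or coverage.

## 7. Conclusion

We have shown that the minimax rate of concave CMDPs is $\mathcal R(T)$, up to logarithms and factors polynomial in the problem parameters. A policy-based primal-dual method attains this rate with every policy it executes. Smoothness does not affect the rate, and Lipschitz continuity can be weakened to Hölder continuity of order $1/2$ without changing it.

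The sharp dependence on $S$, $A$ and $1-\gamma$ remains open, particularly for $\alpha<1/2$. It would also be useful to know whether explicit gradient steps can replace the subproblem (3.3).

# Supplementary Materials

Appendix A compares Assumption 2 with its counterpart in [1]. Appendices B–E contain the proofs, in the order of the main text.

## A. Discussions About Assumption 2

In [1], the policies $\pi_\theta$, $\theta\in\mathbb R^K$, are dense in the set of all policies and have bounded scores. Assumption 2 of [1] also asks for local inverses of $\lambda(\cdot)$ with a common Lipschitz constant $L_\lambda$. For a fixed $\bar\varepsilon\in(0,1]$ and an optimal parameter $\theta^\star$, the inverse around $\theta$ must be defined at $(1-\bar\varepsilon)\lambda(\theta)+\bar\varepsilon\lambda(\theta^\star)$.

**Proposition A.1.** *These conditions cannot all hold when $A\ge2$.*

*Proof.* Fix $(s,a)$ with $\rho(s)>0$, so that $b:=\lambda(\theta^\star)(s,a)>0$. For any $\theta$, the local inverse gives a point $\theta'$ with $\|\theta'-\theta\|\le\sqrt2L_\lambda$ and $\pi_{\theta'}(a|s)\ge\lambda(\theta')(s,a)\ge\bar\varepsilon b$. If $G$ bounds the scores, then $\pi_\theta(a|s)\ge e^{-\sqrt2GL_\lambda}\bar\varepsilon b$ for every $\theta$. This contradicts density. ∎

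The proposition does not concern bounded parameter sets, such as those used in [2]. Our Assumption 2(II) avoids the obstruction by measuring changes of the policy in relative terms.

## B. Supplementary Materials for Sections 2 and 3

### B.1. Proof of Lemma 2.1

Clearly $\mathcal R(1)=\omega(1)=1$. The range of $p$ in (2.2) grows with $m$, so $\sqrt m\,\mathcal R(m)$ is nondecreasing.

Let $m\le m'$ and $\max\{d_0,1/m'\}\le p\le1$. If $p\ge1/m$, then $\omega(p)/\sqrt{m'p}\le\mathcal R(m)$. Otherwise $d_0\le p<1/m$, and $\omega(p)/\sqrt{m'p}\le\omega(1/m)\le\mathcal R(m)$. ∎

### B.2. Proof of Lemma 2.2

Since $\omega\le1$, we have $g\ge\xi-1$ on the simplex. Hence $0\le[\varepsilon-g/\xi]_+\le1/\xi$. The function $F_\varepsilon$ is a minimum of concave functions, and its increments are at most $(1+8/\xi)\omega(\mathrm{TV})$. This proves (I).

For a feasible $\lambda$, the mixture $(1-\varepsilon)\lambda+\varepsilon\widetilde\lambda$ has $g\ge\xi\varepsilon$ and $f\ge f(\lambda)-\varepsilon$. This gives the lower bound in (II).

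Now let $\lambda\in\Lambda$ have $x:=-g(\lambda)/\xi>0$. The mixture $(\lambda+x\widetilde\lambda)/(1+x)$ is feasible, so $f(\lambda)\le(1+x)f^\star\le f^\star+x$. Therefore
$$F_\varepsilon(\lambda)\le f^\star+x-8(\varepsilon+x)\le f^\star-8\varepsilon .$$
This proves (III). Since $F_\varepsilon\le f\le f^\star$ at feasible points, it also completes (II). ∎

### B.3. Proof of Lemma 3.1

The function $\Phi$ is the perspective of a concave function with values in $[0,W]$. It is therefore homogeneous, superadditive, concave and bounded as claimed. A nonnegative superadditive function is nondecreasing.

**(I)** Put $t=\|z\|_1$ and $x=\|z-w\|_1$, and assume $x>0$. If $w\ne0$, the normalizations of $z$ and $w$ are within total variation $x/t$. So, whether or not $w=0$, Lemma 2.2(I) and (2.1) give
$$\Phi(z)-\Phi(w)\le Wx+Wt\,\omega(x/t)\le2Wt\,\omega(x/t)\le8W\omega(x/4)\le8W\omega(x).$$

**(II)** For all $w\ge0$ we have $\Phi(w)\le\Phi(z)+\langle r,w-z\rangle$. Taking $w=0$ and $w=2z$ gives $\langle r,z\rangle=\Phi(z)$. Hence $\langle r,w\rangle\ge\Phi(w)\ge0$ for all $w\ge0$, and so $r\ge0$.

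**(III)** By the supergradient inequality and (I),
$$\langle r,w/2\rangle\le\Phi(z)-\Phi(z-w/2)\le8W\omega(\|w\|_1).\qquad∎$$

## C. Supplementary Materials for Section 4

### C.1. Preliminary bounds

Fix a level and write $\mathcal R=\mathcal R(m)$. By Lemma 2.1, every level has $\varepsilon\le1$ and $\mathcal R\ge m^{-1/2}$. Since $\ell\ge1$,
$$\tau S\le1,\qquad\sqrt m\ge\frac{68WS}{1-\gamma}.\tag{C.1}$$
The choice of $\delta$ then gives
$$\max\{d_0,1/m\}\le y_s\le2,\qquad\|z\|_1\le2,\qquad\omega(\delta)\le\mathcal R .$$
Since $z=\lambda+\delta\pi$, Lemma 3.1(I) yields
$$\Phi(\lambda)\le\Phi(z)\le\Phi(\lambda)+8W\omega(S\delta)\le\Phi(\lambda)+\tau S.\tag{C.2}$$

For the rest of this subsection, let the surrogate be accurate and let $\|\theta-\bar\theta\|\le1/\beta$. Put $q_s=\sigma/\sqrt{my_s}$, so that the right side of (4.1) equals $q_sy_s$. Then $q_s\le\sigma\le1/4$ and $q_s\omega(y_s)\le\sigma\mathcal R$. For $y_s>1$, the last bound uses $\mathcal R\ge m^{-1/2}$.

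Each entry $x$ of $\widehat y$ or $\widehat z$ is a nonnegative combination of products of at most $H$ policy probabilities. By Assumption 2(I), it satisfies, on all of $\mathbb R^K$,
$$\|\nabla x\|\le\beta x,\qquad\|\nabla^2x\|\le2\beta^2x.\tag{C.3}$$
For $\|v\|\le1/(4\beta)$, put $z^+=\widehat z+\widehat Jv$. Then $|z^+-\widehat z|\le\beta\|v\|\,\widehat z\le\widehat z/4$ entrywise. Consequently, each of $z$, $\widehat z$ and $z^+$ is at least $z/2$ and has mass at most $4$. Also $\|\widehat z\|_1\le3$.

Let $r$ be a supergradient of $\Phi$ at any of these three points, and put $\bar r_s=\sum_a\pi_\theta(a|s)r(s,a)$. Apply Lemma 3.1(III) with $w$ equal to the restriction of $z$ to state $s$. This gives
$$y_s\bar r_s\le16W\omega(y_s),\qquad\sum_sq_sy_s\bar r_s\le16WS\sigma\mathcal R\le\frac{\tau S\sigma}4.\tag{C.4}$$
In particular, $|\langle r,\widehat z-z\rangle|\le\tau S\sigma/4$. Using supergradients at $z$ and at $\widehat z$ in turn, we obtain
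$$|\Phi(\widehat z)-\Phi(z)|\le\tau S\sigma/4.\tag{C.5}$$

### C.2. Proof of Lemma 4.1

The first claim follows from (C.5) and $|\log\widehat y_s-\log y_s|\le2\sigma$.

By (C.3), each entry of $\widehat z$ grows by a factor of at most $e^{1/4}$ on the segment from $\theta$ to $\theta+v$. Taylor's theorem gives
$$\widehat z(\theta+v)\ge z^+-e^{1/4}\beta^2\|v\|^2\,\widehat z(\theta)\ge(1-2\beta^2\|v\|^2)\,z^+ .$$
Monotonicity and homogeneity now imply $\Phi(\widehat z(\theta+v))\ge\Phi(z^+)-8W\beta^2\|v\|^2$.

By (C.3) and Assumption 2(I), $\|\nabla^2\widehat B\|\le3S\beta^2+SG^2/8\le4S\beta^2$. Comparing $v$ with $0$ in (3.3), we conclude that
$$\widehat\Psi(\theta+v)-\widehat\Psi(\theta)\ge\Big(\frac\kappa2-8W\beta^2-2\tau S\beta^2\Big)\|v\|^2\ge\frac\kappa4\|v\|^2 .\qquad∎$$

### C.3. Proof of Lemma 4.2

Throughout, $\pi$, $d$, $\lambda$, $y$ and $z$ are evaluated at $\theta$.

**Step 1: from the surrogate to the true occupancy.** Since $\|v\|\le\eta/\kappa<1/(4\beta)$, the solution is interior and (3.4) holds. Fix the vector $r\in\partial\Phi(z^+)$ in (3.4). By (4.1), (C.3) and (C.4),
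$$\|\nabla\langle r,\widehat z-z\rangle\|\le(\beta+G)\sum_sq_sy_s\bar r_s\le\frac{\tau S\beta\sigma}2,$$
$$\|\nabla\log\widehat y_s-\nabla\log y_s\|\le\frac{\|\nabla\widehat y_s-\nabla y_s\|}{y_s}+\frac{\|\nabla\widehat y_s\|}{\widehat y_s}\cdot\frac{|\widehat y_s-y_s|}{y_s}\le2\beta\sigma .$$
Since $3\tau S\beta\sigma\le\eta$, it follows that
$$\|\nabla\langle r,z\rangle+\tau\nabla B\|\le2\eta.\tag{C.6}$$

Put $b=\beta\|v\|$, so that $b\le\eta/(40W)$. By Lemma 3.1,
$$\langle r,\widehat z\rangle\le\frac{\Phi(z^+)}{1-b}\le\frac{1+b}{1-b}\,\Phi(\widehat z)\le\Phi(\widehat z)+9Wb\le\Phi(\widehat z)+\frac\tau2 .$$
Together with (C.4), (C.5) and $S\sigma\le1$, this gives
$$\langle r,z\rangle\le\Phi(z)+\tau.\tag{C.7}$$

Let $\dot\pi$ be any perturbation with $\sum_a\dot\pi(a|s)=0$ for all $s$, and put $u=\dot\pi/\pi$. Dots denote derivatives along $\dot\pi$. Assumption 2(II) realizes $\dot\pi$ by a parameter direction of norm at most $L\|u\|_1$. Hence (C.6) implies
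$$\langle r,\dot z\rangle+\tau\sum_s\frac{\dot d_s}{y_s}+\frac\tau{8A}\sum_{s,a}u(s,a)\le\frac\tau{16A}\|u\|_1.\tag{C.8}$$

**Step 2: a comparator that stops at rarely visited states.** Fix any policy $\pi'$, with occupancy measure $\lambda'$. Let $\mathcal U=\{s:d_s<\delta\}$. Let $\pi^\circ$ equal $\pi$ on $\mathcal U$ and $\pi'$ elsewhere, and denote its occupancies by $d^\circ$ and $\lambda^\circ$. Put $Q=\sum_sd^\circ_s/y_s$. Since $y_s\le2\delta$ on $\mathcal U$, we have $d^\circ(\mathcal U)\le2\delta Q$.

Couple the trajectories of $\pi^\circ$ and $\pi'$ so that they agree until the first visit to $\mathcal U$. An occupancy measure is the law of the state-action pair at an independent random time $\mathsf h$ with $\mathbb P(\mathsf h\ge h)=\gamma^h$. Therefore
$$\mathrm{TV}(\lambda^\circ,\lambda')\le\sum_h\gamma^h\,\mathbb P(s_h\in\mathcal U\mid\pi^\circ)\le\frac{2\delta Q}{1-\gamma}.$$
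By Lemma 2.2(I) and (2.1),
$$\Phi(\lambda^\circ)\ge\Phi(\lambda')-W\mathcal R\Big(1+\frac{2Q}{1-\gamma}\Big).\tag{C.9}$$

**Step 3: near-optimality.** Set $k_s=0$ on $\mathcal U$ and $k_s=d^\circ_s/d_s$ elsewhere. Outside $\mathcal U$ we have $d_s\ge y_s/2>0$, so $\sum_sk_s\le2Q$.

For small $t\ge0$, the measure $(1-t)\lambda+t\lambda^\circ$ is generated by the policy that equals $\pi$ on $\mathcal U$ and equals
$$\frac{(1-t)d_s\pi(\cdot|s)+t\,d^\circ_s\pi^\circ(\cdot|s)}{(1-t)d_s+t\,d^\circ_s}$$
elsewhere. The derivative of this policy at $t=0$ is $\dot\pi(\cdot|s)=k_s(\pi^\circ-\pi)(\cdot|s)$. Along this direction, $\dot d=d^\circ-d$ and $\dot z=\lambda^\circ-\lambda+\delta\dot\pi$.

We now bound the three terms on the left of (C.8). By (C.4), (2.1) and $y_s\ge\delta$, we have $\delta\bar r_s\le16W\omega(\delta)\le16W\mathcal R$. Lemma 3.1(II) and (C.7) then give
$$\langle r,\dot z\rangle\ge\Phi(\lambda^\circ)-\langle r,z\rangle-\delta\sum_sk_s\bar r_s\ge\Phi(\lambda^\circ)-\Phi(z)-\tau-32W\mathcal RQ .$$
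Next, $\sum_s\dot d_s/y_s\ge Q-S$. Finally, $u(s,a)\ge-k_s$, so
$$\sum_{s,a}u(s,a)\ge\|u\|_1-2A\sum_sk_s\ge\|u\|_1-4AQ .$$

Substituting these three bounds and (C.9) into (C.8) yields
$$\Phi(\lambda')-\Phi(z)+Q\Big(\frac\tau2-32W\mathcal R-\frac{2W\mathcal R}{1-\gamma}\Big)+\frac{\tau\|u\|_1}{16A}\le\tau S+\tau+W\mathcal R .$$
The coefficient of $Q$ is nonnegative by the choice of $\tau$, and $W\mathcal R\le\tau$. With (C.2), we obtain
$$F_\varepsilon(\lambda')-F_\varepsilon(\lambda)\le\tau(2S+2)\le\varepsilon .$$
Taking the supremum over $\lambda'\in\Lambda$ and using Lemma 2.2(II) proves the first claim.

**Step 4: the policy probabilities.** Now take $\dot\pi=1/A-\pi$, and put $U=\sum_{s,a}1/(A\pi(a|s))$. Then $\sum_{s,a}u(s,a)=U-N$ and $\|u\|_1\le U+N$.

Let $P_\pi$ be the state transition matrix. Differentiating $d=(1-\gamma)\rho+\gamma P_\pi^\top d$ gives $\|\dot d\|_1\le2/(1-\gamma)$. By (C.4), $\bar r_s\le16Wm$. Using $\dot\pi\ge-\pi$, $\mathcal R\ge m^{-1/2}$ and (C.1), we get
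$$\langle r,\dot z\rangle\ge\sum_s\bar r_s(\dot d_s-y_s)\ge-\frac{64Wm}{1-\gamma}\ge-\tau m^{3/2},\qquad\sum_s\frac{\dot d_s}{y_s}\ge-\frac{2m}{1-\gamma}\ge-m^{3/2}.$$
Thus (C.8) gives $U\le3N+32Am^{3/2}\le Am^2$, where the last step uses (C.1). Hence $1/\pi(a|s)\le AU\le A^2m^2$. ∎

### C.4. Proof of Lemma 4.3

**The starting point.** Let $\theta^{\rm in}$ be the first anchor of the level. We claim that
$$F_\varepsilon(\lambda(\theta^{\rm in}))\ge f^\star-(4c-1)\varepsilon,\qquad B(\theta^{\rm in})\ge-S\ell.\tag{C.10}$$
Lemma 2.1 gives $\varepsilon_m\le\varepsilon_{m/2}\le\sqrt2\,\varepsilon_m$ for $m\ge2$. Since $\varepsilon_1>1$, the first level has $\varepsilon>1/\sqrt2$. At that level,
$$F_\varepsilon\ge f^\star-W\ge f^\star-(4W-1)\varepsilon .$$
At a later level, Lemma 4.2 for the previous level gives
$$F_{\varepsilon_m}(\lambda(\theta^{\rm in}))\ge F_{\varepsilon_{m/2}}(\lambda(\theta^{\rm in}))\ge f^\star-2\sqrt2\,\varepsilon_m\ge f^\star-3\varepsilon_m .$$
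In both cases, $y_s\ge1/T$ and $\pi_{\theta^{\rm in}}(a|s)\ge\pi_{\min}(AT)^{-2}$. Hence
$$-B(\theta^{\rm in})\le S\log T+\frac S8\log\frac{A^2T^2}{\pi_{\min}}\le S\ell .$$

**The available increase.** By (C.2), (C.10), $B\le S$ and $\tau S(\ell+2)\le\varepsilon$, every $\theta$ satisfies
$$\Psi(\theta)-\Psi(\theta^{\rm in})\le F_\varepsilon(\lambda(\theta))-f^\star+4c\varepsilon\le4c\varepsilon.\tag{C.11}$$

**Epochs and anchors.** Every accepted step has $\kappa\|v\|>\eta$. By Lemma 4.1, it raises $\widehat\Psi$ by at least $\eta\|v\|/4$. An epoch that ends in line 5 has path length at least $1/(2\beta)$, so it raises $\widehat\Psi$ by at least $\eta/(8\beta)$. Since $6\tau S\sigma\le\eta/(16\beta)$, it raises $\Psi$ by at least $\eta/(16\beta)$.

By (C.11), there are at most $64c\varepsilon\beta/\eta=cE$ such epochs. The level has at most one other epoch, its last. Every anchor therefore has $\Psi(\bar\theta)\ge\Psi(\theta^{\rm in})$, and the first inequality in (C.11) gives $F_\varepsilon(\lambda(\bar\theta))\ge f^\star-4c\varepsilon$.

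**Subproblems.** In each epoch, the gain in $\widehat\Psi$ exceeds the gain in $\Psi$ by at most $\eta/(16\beta)$. The surrogate gains over the level thus total at most
$$4c\varepsilon+(cE+1)\frac{\eta}{16\beta}\le9c\varepsilon .$$
Each accepted step gains at least $\eta^2/(4\kappa)$, and at most one step per level is not accepted. ∎

### C.5. Proof of Theorem 4.4 (Exact Setting)

The choice of $H$ gives $\gamma^H\le\sigma/(4T)$. We have $|d_s-d^H_s|\le\gamma^H$ and
$$\|\nabla d_s-\nabla d_s^H\|\le G(1-\gamma)\sum_{h\ge H}h\gamma^h\le2\beta\gamma^H .$$
For $m\le T$, we have $1/T\le1/m\le\sqrt{y_s/m}$. Therefore
$$\max\big\{|d^H_s-d_s|,\ \beta^{-1}\|\nabla d^H_s-\nabla d_s\|\big\}\le\frac\sigma2\sqrt{y_s/m}.\tag{C.12}$$
Summing over paths shows that $d^H$ has the required product form. It is thus an accurate surrogate.

Under the hypotheses, $\mathcal R$ decays polynomially. So some power of two $T=\mathrm{poly}(1/\epsilon)$ has $\varepsilon_T\le\epsilon/2$. Stop at the end of the first level with $\varepsilon_m\le\epsilon/2$. By Lemmas 4.2 and 2.2(III), the resulting parameter is feasible and $\epsilon$-optimal.

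There are at most $1+\log_2T$ levels, and each has $\varepsilon_m\ge\epsilon/3$. Since $\eta_m=\varepsilon_m/(128NL\ell)$, Lemma 4.3 bounds the number of subproblems per level by $\mathcal O(W\kappa N^2L^2\ell^2/\epsilon)$. ∎

### C.6. Proof of Lemma 4.5

The product form is clear from (3.2). Let $w_h(\theta)$ denote the importance weight at step $h$. On the ball $\|\theta-\bar\theta\|\le1/\beta$, the vector $\log\pi_\theta\in\mathbb R^N$ lies in a cube of side $2/H$ centered at $\log\pi_{\bar\theta}$. In particular, $w_h\le e<3$.

For a state $s$ and one trajectory, consider the variables
$$Y(\theta)=(1-\gamma)\sum_{h<H}\gamma^hc_h\,w_h(\theta)\,\mathbf 1\{s_h=s\}.$$
Here either $c_h\equiv1$, or $c_h=H^{-1}\sum_{j<h}\chi(s_j,a_j)$ for a sign vector $\chi\in\{\pm1\}^N$. Since $|c_h|\le1$, we have $|Y|\le3$ and $\mathbb EY^2\le3d^H_s(\theta)$.

Let $D_s(\theta)$ be the largest absolute difference between empirical and true mean among these $2^N+1$ variables. The choice $c_h\equiv1$ shows that $|\widehat d_s-d^H_s|\le D_s$. Differentiating the weights gives
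$$\nabla\widehat d_s-\nabla d^H_s=\sum_{s',a'}e_{s',a'}\nabla\log\pi_\theta(a'|s').$$
Here $e_{s',a'}$ is the empirical mean minus the true mean of the expression $Y$, with $c_h$ replaced by the number of visits to $(s',a')$ before time $h$. Choosing $\chi$ to match the signs of these numbers shows that $\sum|e_{s',a'}|\le HD_s$. Hence $\|\nabla\widehat d_s-\nabla d^H_s\|\le\beta D_s$.

It remains to bound $D_s$ uniformly on the ball. Put $\nu=\sigma/(48m)$, and divide the cube into $\lceil2/\nu\rceil^N$ cells of side at most $\nu/H$. For each cell that is attained, choose one representative $\theta'$ in the ball. If $\theta$ and $\theta'$ share a cell, then $|w_h(\theta)-w_h(\theta')|\le3\nu$. Consequently $|Y(\theta)-Y(\theta')|\le3\nu$ and $d^H_s(\theta')\le d_s(\theta)+3\nu\le2y_s(\theta)$.

We use Bernstein's inequality in the following form. The mean of $n$ i.i.d. variables with variance at most $V$ and $|Y-\mathbb EY|\le6$ deviates by more than $\sqrt{2V\iota/n}+4\iota/n$ with probability at most $2e^{-\iota}$.

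There are at most $S(300T/\sigma)^N$ choices of a state, a variable and a representative. By a union bound, with probability at least $1-\zeta/T$, all $s$ and all $\theta$ in the ball satisfy
$$D_s(\theta)\le\sqrt{\frac{12y_s\iota}n}+\frac{4\iota}n+6\nu\le\Big(\frac14+\frac1{48}+\frac18\Big)\sigma\sqrt{\frac{y_s}m}\le\frac\sigma2\sqrt{\frac{y_s}m}.$$
Adding the truncation error (C.12) gives (4.1). ∎

### C.7. Proof of Theorem 4.6 (Sample-based Setting)

The gap and the violation of any policy are at most $1$. Extending the formula for $\varepsilon_m$ to real indices, we have $C\mathcal R(t)=4\sqrt\Gamma\,\varepsilon_t$.

If line 1 finds no level, Lemma 2.1 gives $\varepsilon_t>1/\sqrt2$ for all $t\le T$. Then $C\mathcal R(t)>1$, and the pointwise claims are trivial.

Otherwise, every level entered has $m\le T$, because completing level $m/2$ uses at least $n_{m/2}\ge m$ trajectories. There are at most $T$ batches. By Lemma 4.5, all surrogates are accurate with probability at least $1-\zeta$. We work on this event.

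Suppose trajectory $t$ is drawn at level $m$. Lemma 4.3 and the doubling of the batch sizes give $t\le\Gamma m$. By Lemma 2.1,
$$4\varepsilon_m\le4\sqrt\Gamma\,\varepsilon_{\Gamma m}\le4\sqrt\Gamma\,\varepsilon_t=C\mathcal R(t).$$
At the first level, $4\varepsilon_m>1$, so the pointwise claims are again trivial. At a later level, $\theta_t$ is an anchor and satisfies $F_{\varepsilon_m}(\lambda(\theta_t))\ge f^\star-4\varepsilon_m$. By Lemma 2.2(III), it is feasible. Since $F_{\varepsilon_m}\le f$, its gap is at most $4\varepsilon_m\le C\mathcal R(t)$.

Finally, Lemma 2.1 gives $\mathcal R(t)\le\sqrt{T/t}\,\mathcal R(T)$. Hence $\sum_{t\le T}\mathcal R(t)\le2T\mathcal R(T)$, which proves the bounds on the averages. ∎

## D. Supplementary Materials for Section 5

*Proof of Theorem 5.1.* If line 1 finds no level, only the feasible policy $\pi_{\theta_0}$ is executed. Otherwise, the first level has $1/\sqrt2<\varepsilon\le1$. Since $g(\lambda(\theta_0))\ge\xi$,
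$$F_\varepsilon(\lambda(\theta_0))=f(\lambda(\theta_0))\ge f^\star-1\ge f^\star-3\varepsilon .$$
Thus (C.10) holds with $c=1$ at the first level as well. The proof of Lemma 4.3 then gives $F_\varepsilon\ge f^\star-4\varepsilon$ at every anchor of every level. Lemma 2.2(III) shows that all anchors are feasible, and only anchors are executed. ∎

## E. Supplementary Materials for Section 6

*Proof of Theorem 6.1.* We use Le Cam's two-point method. Let $p$ attain the maximum in $\mathcal R(T)$. Put $b=1/(4\sqrt{Tp})\le1/4$ and $q_\pm=p(1\pm b)/2$.

**The MDPs.** The states are $o$, $+$ and $-$, with initial probabilities $1/2$, $d_0$ and $1/2-d_0$. The states $+$ and $-$ are absorbing. In MDP $i\in\{1,2\}$, action $i$ leads from $o$ to $+$ with probability $q_+$, and the other action does so with probability $q_-$. The remaining probability goes to $-$.

Let $q_\pi$ be the probability that $\pi$ moves from $o$ to $+$. Then
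$$d^\pi(o)=\tfrac14,\qquad d^\pi(-)\ge\tfrac14,\qquad d_0\le d^\pi(+)=d_0+\tfrac14q_\pi\le2p .$$

**The utilities.** Take $g\equiv1$ and
$$f(\lambda)=\omega(p)\min\Big\{1,\ \frac1{2p}\sum_a\lambda(+,a)\Big\}.$$
The function $f$ is concave and takes values in $[0,1]$. Over a total variation distance $x$, it changes by at most $\omega(p)\min\{1,x/(2p)\}\le\omega(x)$, by (2.1). So Assumptions 1 and 3 hold.

In either MDP, the gap of a policy equals $\omega(p)b/8$ times the probability that it takes the worse action at $o$.

**Indistinguishability.** Each trajectory contains at most one transition from $o$, and the two MDPs agree elsewhere. Since $q_\pm\ge3p/8$ and $1-q_\pm\ge3/8$, the KL divergence of this transition between the two MDPs is at most
$$\frac{(q_+-q_-)^2}{\min_\pm q_\pm(1-q_\pm)}\le\frac{64pb^2}9 .$$
By the chain rule, the two laws of the whole interaction have KL divergence at most $64Tpb^2/9=4/9$. Pinsker's inequality bounds their total variation distance by $1/2$. Therefore
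$$\mathbb E_1\widehat\pi(2|o)+\mathbb E_2\widehat\pi(1|o)\ge\tfrac12 .$$
In one of the two MDPs, the expected gap is thus at least $\omega(p)b/32=\mathcal R(T)/128$. ∎
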